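# Regenerator location problem: Tight integrality gaps for networks with an excluded minor

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optical network design; Regenerator placement; Integer programming; Integrality gap; Graph minors

## Abstract

This paper determines the worst-case strength of the set covering formulation of the regenerator location problem (RLP) with nonnegative node costs on networks with an excluded minor. If the fiber network has no $K_h$ minor, we prove that the integrality gap is $O(h)$, whatever the link lengths and the optical reach. This order is best possible. We next consider minors of the reachability graph itself, which is the setting of the classical minimum-cost connected dominating set problem. Here the gap is $O(t)$, where $t$ is the largest integer such that $K_{t,2^t}$ is a minor. This bound is tight, up to an absolute constant, for every minor-closed class. For instance, the gap is $\Theta(\log g)$ on graphs of Euler genus at most $g$, for $g\ge2$. Both results also hold for the node-cut relaxation of the node-weighted Steiner forest problem, and both come with randomized polynomial-time rounding algorithms.

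## 1. Introduction

An optical signal must be regenerated before it has traveled more than a distance $d_{\max}$, the *optical reach*. Regeneration sites are expensive, so the designer has to choose them carefully. Let $G$ be the fiber network, with positive link lengths. Its *reachability graph* $M$ has the same nodes, and two nodes are adjacent in $M$ when their distance in $G$ is at most $d_{\max}$.

**Definition 1.** Given $G$, $d_{\max}$ and node costs $c\ge0$, the RLP asks for a cheapest node set $L$ such that any two nodes are joined in $M$ by a path whose internal nodes belong to $L$.

The RLP amounts to the minimum-cost connected dominating set problem (MCDSP) on $M$ (Chen, Ljubić, & Raghavan, 2010; Sen, Murthy, & Bandyopadhyay, 2008). Fujie (2004) and Rahman, Bandyopadhyay, and Aneja (2015) formulated it with one constraint for each node cut. Li and Aneja (2017) studied the facets of this set covering formulation and built a branch-and-cut approach on it, solving instances with up to 500 nodes. They turned to the polyhedral structure to explain this success. A facet description, however, does not say how far the linear programming (LP) bound lies from the optimum, or how this distance depends on the fiber network. These are the questions addressed here.

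On general $n$-node graphs, the integrality gaps of node-weighted connectivity problems of this kind are of order $\log n$ (Censor-Hillel, Ghaffari, & Kuhn, 2014; Guha, Moss, Naor, & Schieber, 1999; Klein & Ravi, 1995). Demaine, Hajiaghayi, and Klein (2014) obtained a constant gap for node-weighted Steiner forest in graphs with an excluded minor. Ene, Korula, and Vakilian (2013) did the same for the MCDSP. Their constants are governed by the edge density of minors, which is of order $h\sqrt{\log h}$ when $K_h$ is excluded (Thomason, 1984). A recent preprint (arXiv:2612.31515, Section 8) considers incidences between cheap connected sets and expensive nodes, as we do, and also controls them by average degree.

These results on excluded minors do not apply to the RLP on a sparse fiber network, because even a star can have large cliques in its reachability graph. For arbitrary reach, the closest results concern covering without connectivity. Chepoi, Estellon, and Vaxès (2007) bounded the VC-dimension of balls in minor-free graphs. Bousquet et al. (2021) proved a linear relation between their unweighted packing and covering numbers. Browne and Chang (2026) obtained a constant-factor approximation for node-weighted distance domination in planar graphs. They used the quasi-uniform sampling method of Varadarajan (2010) and Chan, Grant, Könemann, and Sharpe (2012).

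In this paper, we prove the following results.

(1) On fiber networks without a $K_h$ minor, the worst-case gap over all lengths, reaches and costs is $\Theta(h)$. A class of connected fiber topologies has bounded gap exactly when it excludes a minor.

(2) When $M$ itself ranges over a minor-closed class, the worst-case gap is $\Theta(t)$, where $K_{t,2^t}$ is the largest graph of this form in the class. Since $t\le\log_2 n$ and $t<h$, this one bound contains the logarithmic bound for general graphs and improves the density bound. The improvement can be exponential: on Euler genus $g$, density gives $O(\sqrt g)$, while the true order is $\log g$.

(3) The bounds $\Theta(h)$ and $\Theta(t)$ also hold for node-weighted Steiner forest in $M$.

Our absolute constants are large, and the results are structural rather than computational.

Section 2 gives the formulation, the main theorems and the lower bound. Section 3 counts the patterns that constraints can form on a set of nodes. Section 4 turns such counts into a rounding method. Section 5 deals with connectivity and completes the proofs. Section 6 draws consequences, and Section 7 concludes.

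## 2. Formulation of the RLP

Throughout, $M=(V,E)$ is connected and not complete, and $n=|V|$. For $S\subseteq V$, let $N(S)$ be the set of nodes outside $S$ with a neighbor in $S$, let $N[S]=S\cup N(S)$, and let $x(S)=\sum_{v\in S}x_v$. All implied constants are absolute.

Following Li and Aneja (2017), call $D\subseteq V$ a *disconnecting set of nodes* (DSN) if $M-D$ is disconnected. A placement is feasible exactly when it meets every DSN, or equivalently when it is a connected dominating set of $M$. The LP relaxation is

$$\min\ c^Tx\quad\text{subject to}\quad x(D)\ge1\ \text{ for every DSN } D,\qquad 0\le x\le1. \tag{1}$$

In the *node-weighted Steiner forest problem* we are given pairs of nodes. Their ends, the *terminals*, have cost zero. We seek a cheapest node set whose induced subgraph connects the ends of each pair. The node-cut relaxation minimizes $c^Tx$ over $0\le x\le 1$ subject to

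$$x(N(S))\ge1\quad\text{whenever some pair has one end in } S \text{ and the other outside } N[S]. \tag{2}$$

Both relaxations can be solved in polynomial time using minimum cut separation. For either problem, $z_{LP}$ and $z_{IP}$ denote the fractional and integer optima.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $h\ge3$ and let $G$ have no $K_h$ minor. For all positive link lengths, every reach and all nonnegative costs,*

$$z_{IP}\le Ch\,z_{LP}$$

*holds for the RLP and for node-weighted Steiner forest in $M$. A solution of expected cost at most $Ch\,z_{LP}$ can be found in randomized polynomial time. For both problems, some such instance has $z_{IP}>\frac{h-2}{4}z_{LP}$.*

Let $t(M)$ be the largest $t$ such that $K_{t,2^t}$ is a minor of $M$. For a class $\mathcal C$, let $t(\mathcal C)$ be the supremum of $t(M)$ over its members.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $M$ and all nonnegative costs,*

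$$z_{IP}\le C\,t(M)\,z_{LP}$$

*holds for the MCDSP and for node-weighted Steiner forest. A solution meeting this bound in expectation can be found in randomized polynomial time. On every minor-closed class $\mathcal C$ containing $K_{1,2}$, the worst-case gap of either problem lies between $t(\mathcal C)/4$ and $C\,t(\mathcal C)$.*

The lower bounds come from a standard set covering example, a version of which appears in Censor-Hillel et al. (2014). Let $s=\lceil t/2\rceil$. The graph $J_t$ has $t$ *hubs*, a root adjacent to all hubs, and, for each set $S$ of $s$ hubs, a node $e_S$ with neighborhood $S$. It is a subgraph of $K_{t,2^t}$.

**Lemma 1.** *Both problems have an instance on $J_t$ with gap greater than $t/4$. Every connected network $G$ with a $K_{t,2^t}$ minor carries an RLP instance with gap greater than $t/4$.*

**Proof.** Give the hubs cost one and the other nodes cost zero. For the Steiner problem, pair the root with each $e_S$. A feasible solution meets every set of $s$ hubs, so it costs at least $t-s+1>t/2$. Now put $x=1/s$ on the hubs and $x=1$ elsewhere. Deleting fewer than $s$ hubs leaves $J_t$ connected. Hence $x$ is feasible, and its cost is at most 2.

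For the second statement, extend a minor model of $J_t$ to a partition of $G$ into connected branch sets. Give length $1/(4n)$ to links inside branch sets. Give length 1 to one link for each edge of $J_t$, and length 2 to all other links. With reach $3/2$, the graph $M$ is $J_t$ with each node replaced by a clique, and with adjacent cliques completely joined.

Give cost one to the nodes of the hub cliques and cost zero to the rest. Put $x=1/s$ on one node of each hub clique, $x=0$ on its other nodes, and $x=1$ elsewhere. The same two estimates apply. □

## 3. Structure of the constraints

Let $\mathcal A$ be a family of subsets of $V$. Its *traces* on $T\subseteq V$ are the distinct sets $A\cap T$ with $A\in\mathcal A$. Two node sets are *apart* if they are disjoint and no edge of $M$ joins them.

**Definition 2.** Let $\eta\ge1$. The family $\mathcal A$ is *$\eta$-thin* if, for every $T\subseteq V$ and every $k\ge\eta$, at most $|T|\exp(\sqrt{\eta k})$ of its traces on $T$ have size in $[\eta,k]$. The graph $M$ is *$\eta$-thin* if the following families are $\eta$-thin:

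(a) the family of closed neighborhoods $N[v]$, $v\in V$;

(b) every family $\{N(Q):Q\in\mathcal Q\}$, where $\mathcal Q$ consists of connected sets that are pairwise apart.

Thinness is preserved when $\eta$ increases. We show that $M$ is $O(h)$-thin in the setting of Theorem 1, and that it is always $O(t(M))$-thin.

### 3.1. Arbitrary optical reach

The *Delaunay graph* $\mathrm{Del}(T)$ of $\mathcal A$ has node set $T$, and its edges are the two-element traces on $T$. Sparse Delaunay graphs are known to limit the number of small traces; see, e.g., Aronov, Donakonda, Ezra, and Pinchasi (2021). To obtain a gap linear in $h$, we need a bound of order $2^{O(h)}|T|$ for traces of size $h$. We derive it from a sampling inequality in the spirit of Clarkson and Shor (1989).

We use two published results. A family *shatters* $S$ if every subset of $S$ is one of its traces on $S$.

- A finite family of distinct sets shatters at least as many sets as it has members (Pajor, 1985).
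- A graph with $m$ nodes and no subdivision of $K_h$ has at most $2^{50h}m$ nonempty cliques (Lee & Oum, 2015). This applies in particular to graphs with no $K_h$ minor.

**Lemma 2.** *Suppose that no Delaunay graph of $\mathcal A$ has a $K_h$ minor. For nonempty $T$ and $k\ge h$, at most $(2^{54}k/h)^h|T|$ traces on $T$ have size at most $k$. Consequently, $\mathcal A$ is $O(h)$-thin.*

**Proof.** Let $\mathcal F$ be the family of traces on $T$. Choose $P\subseteq T$ by including each node independently with probability $p$. Let $\mathcal F_P$ consist of the members of $\mathcal F$ that avoid $P$. By Pajor's lemma, $|\mathcal F_P|$ is at most the number of sets shattered by $\mathcal F_P$.

Suppose that $\mathcal F_P$ shatters $S$. Then $S\cap P=\emptyset$, and every subset of $S$ is a trace on $P\cup S$. Hence $S$ is a clique, possibly empty, of $\mathrm{Del}(P\cup S)$.

The map $(P,S)\mapsto(P\cup S,S)$ is injective on these pairs. The outcome $P$ is $((1-p)/p)^{|S|}$ times as likely as the outcome $P\cup S$. Therefore

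$$\sum_{B\in\mathcal F}(1-p)^{|B|}\;=\;\mathbb E|\mathcal F_P|\;\le\;\mathbb E\sum_{S\text{ clique of }\mathrm{Del}(P)}\Big(\frac{1-p}{p}\Big)^{|S|}. \tag{3}$$

Every clique has fewer than $h$ nodes, so the right side is at most $2^{51h}|T|\,p^{-h}$. Take $p=h/(2k)$. Each trace of size at most $k$ then contributes at least $e^{-h}$ to the left side, which gives the stated count. Since $\ln y\le\sqrt y$, the family is $2^{54}h$-thin. □

We next verify the hypothesis of Lemma 2. Forming minors from shortest paths and Voronoi cells is a familiar device (Browne & Chang, 2026; Chepoi et al., 2007). Write $d$ for distance in $G$.

**Lemma 3.** *Let $G$ have no $K_h$ minor, where $h\ge3$. Then no Delaunay graph of either of the following families has a $K_h$ minor:*

*(i) the family of all balls $\{u\in V:d(u,v)\le\varrho\}$, with $v\in V$ and $\varrho\ge0$;*

*(ii) any family as in Definition 2(b).*

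*In particular, $M$ is $O(h)$-thin.*

**Proof.** Let $r=d_{\max}/2$. Subdivide the links at all points that lie at distance exactly $r$ from some node of $V$. The resulting graph $G'$ has no $K_h$ minor. For $v\in V$, let $B_v$ be the set of nodes of $G'$ within distance $r$ of $v$. Each $B_v$ is connected. Distinct nodes $u,v$ are adjacent in $M$ exactly when $B_u\cap B_v\ne\emptyset$.

Fix a nonempty $T\subseteq V$. The *owner* of a node $y$ of $G'$ is its nearest node in $T$, with ties broken by a fixed order. The *cell* of $a\in T$ is the set of nodes that it owns, and it contains $a$. The triangle inequality gives the following property:

($*$) If $y'$ lies on a shortest path from $y$ to $a$, and $y'$ prefers $b$ to $a$, then $y$ also prefers $b$ to $a$.

Thus each cell is connected. So is the intersection $C_a$ of the cell of $a$ with $B_a$.

Consider (i). Let $\{a,b\}$ be the trace of a ball centered at $v$. By ($*$), the owner of any node on a shortest path from $v$ to $a$ or to $b$ belongs to this ball. It is therefore $a$ or $b$. Hence the cells of $a$ and $b$ are adjacent, and $\mathrm{Del}(T)$ is a minor of $G'$.

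Consider (ii). A node that belongs to a member of $\mathcal Q$ lies in no set $N(Q)$, so we may remove such nodes from $T$ before forming the cells. The sets $B(Q)=\bigcup_{v\in Q}B_v$ are connected and pairwise disjoint. Moreover, $a\in T$ belongs to $N(Q)$ exactly when $B_a$ meets $B(Q)$.

Suppose that $N(Q)\cap T=\{a,b\}$. Choose $y\in B_a\cap B(Q)$ and $z\in B_b\cap B(Q)$. Walk from $a$ to $y$ along a shortest path, then to $z$ inside $B(Q)$, and then to $b$ along a shortest path.

Every node on the first part lies in $B_a$. By ($*$), its owner is within distance $r$ of $y$, and so is $a$ or $b$. The node therefore lies in $C_a\cup C_b$. The same holds on the last part. A node on the middle part either lies in $C_a\cup C_b$ or lies in no $B_u$ with $u\in T$.

The walk thus contains a path from $C_a$ to $C_b$ whose interior lies in $B(Q)\setminus\bigcup_{u\in T}B_u$. Different edges of $\mathrm{Del}(T)$ come from different sets $Q$, so these interiors are disjoint. Again $\mathrm{Del}(T)$ is a minor of $G'$.

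Finally, closed neighborhoods in $M$ are balls of radius $d_{\max}$. The last statement follows from Lemma 2. □

### 3.2. Minors of the reachability graph

Counting cliques is too weak for Theorem 2, because a graph with no $K_{t,2^t}$ minor can contain a clique on $2^t$ nodes. We instead count only the large traces.

A bound related to the next lemma, with factorial dependence on $t$, is due to Thomason (2007). We need a single exponential. The proof combines a contraction argument in the style of Mader (1967) with a peeling argument in the style of Lee and Oum (2015) and Fox and Wei (2017).

**Lemma 4.** *Let $t\ge1$. In a bipartite graph with sides $T$ and $Y$ and no $K_{t,2^t}$ minor, at most $2^{O(t)}|T|$ nodes of $Y$ have degree at least $8t$.*

**Proof.** Call the nodes of $T$ *sites* and those of $Y$ *clients*, and put $\ell=4t$. Discard the clients of degree less than $2\ell$. Delete edges so that the remaining clients have degree exactly $2\ell$. The *weight* of a client is its current degree minus $\ell$.

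We allow two operations, both of which produce bipartite minors. The first deletes an isolated site. The second *merges* two sites $u,v$ through a common neighbor $y$. It deletes the other edges at $y$, contracts the path $u,y,v$ to a single site, removes parallel edges, and discards every client whose degree has fallen to $\ell$.

Among all graphs with at least one site obtainable in this way, choose one that maximizes the ratio $\lambda$ of total weight to number of sites. It suffices to show that $\lambda\le2^{O(t)}$. Suppose that $\lambda\ge2^{C_0t}$ for a sufficiently large constant $C_0$.

*Step 1: finding many clients on few sites.* By maximality, no site is isolated. Merging two sites with $q\ge1$ common neighbors removes one site and at most $\ell+q-1$ units of weight. Maximality gives $\ell+q-1\ge\lambda$. Thus any two sites with a common neighbor have at least $\lambda/2$ common neighbors.

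Each client has weight at least one and degree at most $2\ell$. Hence some site $u$ has degree at most $2\ell\lambda$. Let $Y_0$ be its set of neighbors, and let $U$ be the set of sites adjacent to $Y_0$. Then $|Y_0|\ge\lambda/2$, and each site of $U$ has at least $\lambda/2$ neighbors in $Y_0$. At most $4\ell^2\lambda$ edges meet $Y_0$, so $|U|\le8\ell^2$.

Let $H$ be the graph on $U$ that joins two sites when they have a common neighbor. The neighborhood of each client in $Y_0$ is a clique of $H$ with more than $\ell$ nodes.

*Step 2: making $H[U]$ nearly complete.* We shrink $U$ and $Y_0$, keeping the neighborhoods of all clients of $Y_0$ inside $U$. While some $v\in U$ is nonadjacent in $H$ to more than $|U|/100$ other nodes of $U$, proceed as follows.

- If at least a fraction $1/(16\ell^2)$ of $Y_0$ is adjacent to $v$, keep only those clients, and remove from $U$ the other nodes nonadjacent to $v$.
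- Otherwise, remove $v$ from $U$ and remove its neighbors from $Y_0$.

The first case occurs $O(\log\ell)$ times. The second occurs at most $8\ell^2$ times and costs a factor of at most two in $|Y_0|$ overall. At the end,

$$|Y_0|\ge\lambda\,2^{-O(\log^2\ell)}\ge\lambda\,2^{-O(t)}.$$

*Step 3: forming the minor.* Color the nodes of $U$ independently and uniformly with $2t$ colors. Given that a color class has size $j\ge2$, we may view it as a uniformly random sequence of $j$ distinct nodes. If it is disconnected in $H$, then there is a proper set of at least $j/2$ positions whose nodes are all nonadjacent to the node in the first remaining position. This has probability at most $2^j50^{-j/2}\le0.08$.

Fix $y\in Y_0$. A class misses the neighborhood of $y$ with probability at most $(1-1/(2t))^{4t}<0.14$. So the expected number of classes that are disconnected or miss this neighborhood is less than $t/2$. By Markov's inequality, with probability at least $1/2$, at least $t$ classes are connected and contain a neighbor of $y$.

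Fix a coloring for which this holds for at least half of $Y_0$. There are at most $4^t$ ways to choose $t$ classes. Hence some $t$ connected classes are all adjacent to the same $\lambda2^{-O(t)}$ clients.

Spanning trees of these classes in $H$ have fewer than $8\ell^2$ edges in total. By Step 1, we can realize these edges through distinct clients, and then contract each class. For large $C_0$, at least $2^t$ of the common clients remain unused. This gives a $K_{t,2^t}$ minor, a contradiction. □

**Lemma 5.** *Every $M$ is $O(t(M))$-thin.*

**Proof.** Put $t=t(M)+1\le 2t(M)$ and fix $T$. For family (a), the nodes $v\in T$ give at most $|T|$ traces. For the other nodes, apply Lemma 4 to the edges between $T$ and $V\setminus T$. For family (b), remove from $T$ the nodes in members of $\mathcal Q$, contract each member, and apply Lemma 4 with the contracted nodes as clients. In both cases, at most $2^{O(t)}|T|$ traces have size at least $8t$. □

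### 3.3. Nested cuts

The cuts needed for connectivity surround sets that grow over time. We therefore extend the count from sets that are apart to sets that may also be nested.

**Lemma 6.** *Let $M$ be $\eta$-thin. Let $\mathcal S$ be a family of nonempty connected sets, any two of which are nested or apart. For $T\subseteq V$ and $k\ge\eta$, at most $3k|T|\exp(\sqrt{\eta k})$ distinct sets $N(S)\cap T$, $S\in\mathcal S$, have size in $[\eta,k]$.*

**Proof.** Choose one witness $S$ for each such trace. Under inclusion, the witnesses form a rooted forest. Its leaves are pairwise apart, so there are at most $|T|\exp(\sqrt{\eta k})$ of them.

Call a witness *special* if it is a leaf, has at least two children, or is the smallest witness containing some node of $T$. There are at most $3|T|\exp(\sqrt{\eta k})$ special witnesses.

Let $S$ be a witness that is not special, let $S'$ be its only child, and let $v\in N(S')\cap T$. A witness containing $v$ is neither apart from $S'$ nor contained in it. It therefore strictly contains $S'$, and so contains $S$. Since $S$ is not special, it follows that $v\notin S$. Hence $v\in N(S)$.

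Thus the trace of $S'$ is a proper subset of the trace of $S$. Descending from any witness, we reach a first special witness, and the trace shrinks at every step. Each special witness is therefore reached from at most $k$ witnesses. □

## 4. Rounding method for covering constraints

We now apply the quasi-uniform sampling method of Varadarajan (2010) and Chan et al. (2012). We give a full proof, because we need linear dependence on $\eta$ and have no bound on the number of traces smaller than $\eta$.

**Lemma 7.** *Let $\mathcal A$ be $\eta$-thin, and let $x\ge0$ satisfy $x(A)\ge1$ for all $A\in\mathcal A$. In time polynomial in $n$ and $|\mathcal A|$, we can draw a set $R$ that meets every member of $\mathcal A$ and satisfies $\Pr[v\in R]=O(\eta x_v)$ for all $v$.*

**Proof.** We may assume $x\le1$. Give node $v$ a number $\mu_0(v)=\lfloor2nx_v\rfloor$ of tokens, and put $k_0=n$. Then $\mu_0(A)\ge k_0$ for all $A\in\mathcal A$.

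As long as $k_i\ge256\eta$, perform round $i$. Each token survives independently with probability $1/2$, which defines $\mu_{i+1}$. Set

$$\delta_i=2(\eta/k_i)^{1/4}\le\tfrac12,\qquad k_{i+1}=(1-\delta_i)k_i/2.$$

The $\delta_i$ increase at least geometrically, so their sum is bounded. Hence $k_i\ge\gamma n2^{-i}$ for an absolute constant $\gamma>0$.

Starting from $R=\emptyset$, we add nodes so that every member $A$ not yet met by $R$ satisfies $\mu_i(A)\ge k_i$. These additions do not affect the tokens.

At the start of round $i$, add to $R$ every node with $\mu_i(v)\ge k_i/\eta$. Let $T$ be the support of $\mu_i$, and let $\mathcal B$ be the family of traces on $T$ of the members still unmet. Each $B\in\mathcal B$ has more than $\eta$ nodes. Put $j(B)=\max\{|B|,\lceil k_i\rceil\}$, so that $j(B)\le\mu_i(B)$.

Say that $B$ *fails* if $\mu_{i+1}(B)<k_{i+1}$. By Hoeffding's inequality, this has probability at most

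$$\exp(-\delta_i^2\mu_i(B)/2)\le q(B):=\exp\big(-2\sqrt{\eta\,j(B)}\big).$$

For every $T'\subseteq T$, the members of $\mathcal B$ contained in $T'$ are traces on $T'$. Thinness therefore gives

$$\sum_{B\in\mathcal B,\ B\subseteq T'}|B|\,q(B)\le|T'|\sum_{j\ge k_i}j\,e^{-\sqrt j}\le C_1|T'|/k_i^2 \tag{4}$$

for an absolute constant $C_1$.

Before sampling, assign each trace to one of its nodes as follows. Start with $T'=T$. By (4), there is a node $v\in T'$ such that the traces inside $T'$ containing $v$ have total $q$-value at most $C_1/k_i^2$. Assign these traces to $v$, delete $v$ from $T'$, and repeat.

After sampling, add $v$ to $R$ if a trace assigned to it fails. This maintains the invariant. After the last round, add every node that still has a token. Now $R$ meets every member of $\mathcal A$.

It remains to bound $\Pr[v\in R]$. If $v$ is added at the start of a round or after the last round, then $\mu_i(v)\ge k_i/(256\eta)$ for some $i$. In that case the nonnegative martingale $2^i\mu_i(v)$, which starts at no more than $2nx_v$, reaches $\gamma n/(256\eta)$. By the maximal inequality, this has probability $O(\eta x_v)$.

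The probability that $v$ is added because of a failure is at most

$$\sum_i\Pr[\mu_i(v)>0]\,\frac{C_1}{k_i^2}\le\sum_i\frac{2nx_v}{2^i}\cdot\frac{C_1}{k_i^2}\le\frac{2C_1x_v}{\gamma}\sum_i\frac1{k_i}=O(x_v).\qquad\square$$

## 5. Rounding approach for connectivity

Lemma 7 cannot be applied to all constraints of (1) or (2), since they need not form a thin family. We instead select a thin family of partial cuts and cover it. We then show that the remaining connections are cheap.

**Theorem 3.** *Let $M$ be $\eta$-thin and let $x$ be feasible for (2). A feasible Steiner forest solution of expected cost $O(\eta)\,c^Tx$ can be found in randomized polynomial time.*

The proof occupies Sections 5.1 and 5.2.

### 5.1. Identification of the constraints to be covered

We define an *arrival time* $a(v)\in[0,\infty]$ for each node by a process in time $\theta\ge0$. The *absorbed* and the *waiting* nodes at time $\theta$ are, respectively,

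$$I_\theta=\{v:a(v)+c_v\le\theta\},\qquad W_\theta=\{v:a(v)\le\theta<a(v)+c_v\}.$$

A component of $M[I_\theta]$ is *active* if it contains exactly one end of some pair.

Nodes of cost zero, including all terminals, have $a(v)=0$. For any other node, $a(v)$ is the first time $\theta\ge c_v$ at which $v$ is adjacent to an active component. This is well defined, because such a node is absorbed only after a positive delay.

For a pair $\pi$, let $\tau(\pi)$ be the first time at which its ends lie in one component of $M[I_\theta]$. This time is finite. A component is active at time $\theta$ exactly when it contains an end of a pair with $\tau(\pi)>\theta$.

We inspect the process at the *checkpoints* $\theta_i=\beta2^i$, $i\in\mathbb Z$, where $\beta\in[1,2)$. A node $v$ waits for a time of at most $c_v$. For uniformly random $\beta$, the expectation of $\sum_i2^ix(W_{\theta_i})$ is therefore at most $c^Tx$. Fix $\beta$ so that

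$$\sum_i\theta_i\,x(W_{\theta_i})\le2c^Tx. \tag{5}$$

It suffices to try $\beta=1$ and the $O(n)$ values that put a checkpoint at an end of a waiting interval. Since $c_v\le a(v)$, each node is waiting at no more than one checkpoint.

At each checkpoint $\theta$, consider the components of $M[I_\theta\cup W_\theta]$ that contain an active component. In each of them, *select* exactly one active component $S$. No terminal lies in $N(S)$, so (2) gives $x(N(S))\ge1$.

Call the selection $(S,\theta)$ *light* if $x(N(S)\cap W_\theta)\ge1/2$, and *heavy* otherwise. For a heavy selection put

$$A(S,\theta)=N(S)\setminus W_\theta.$$

The selections have three properties.

(P1) Each node belongs to $N(S)\cap W_\theta$ for at most one selection. Indeed, it waits at no more than one checkpoint, and at that checkpoint it lies in the same component of $M[I_\theta\cup W_\theta]$ as $S$.

(P2) At most $2x(W_\theta)$ selections at checkpoint $\theta$ are light. This follows from (P1).

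(P3) For a heavy selection, $x(A(S,\theta))\ge1/2$, and every node of $A(S,\theta)$ costs more than $\theta$. Indeed, a node of $N(S)$ with cost at most $\theta$ has arrived but is not absorbed, so it is waiting.

Let $\mathcal A$ be the family of the sets $A(S,\theta)$. Nothing changes before the time equal to the smallest positive cost, so $\mathcal A$ can be listed in polynomial time.

**Lemma 8.** *The family $\mathcal A$ is $9\eta$-thin.*

**Proof.** Fix $T$ and $k\ge9\eta$. By (P1), all but at most $|T|$ heavy selections satisfy $A(S,\theta)\cap T=N(S)\cap T$. The sets $I_\theta$ increase with $\theta$, so any two selected components are nested or apart. By Lemma 6, the number of traces with size in $[\eta,k]$ is at most

$$|T|+3k|T|e^{\sqrt{\eta k}}\le4k|T|e^{\sqrt{\eta k}}\le|T|e^{3\sqrt{\eta k}}.\qquad\square$$

By (P3) and Lemma 7 applied to $2x$, we obtain a set $R$ that meets every member of $\mathcal A$ and has $\mathbb E\,c(R)=O(\eta)\,c^Tx$.

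### 5.2. Connecting the terminals

We complete $R$ using the moat-growing method of Goemans and Williamson (1995). As in Gupta, Kumar, Pál, and Roughgarden (2007), the moats are kept growing for prescribed times.

**Lemma 9.** *If $R$ meets every member of $\mathcal A$, then a feasible solution of cost at most $16c^Tx+9c(R)$ can be found in polynomial time.*

**Proof.** Put $c'_v=0$ for $v\in R$ and $c'_v=c_v$ otherwise. Subdivide every edge of $M$ once, and give length $c'_v/2$ to each of the resulting edges at $v\in V$. The *star* of $v$ consists of $v$ and its neighbors in this subdivision. Any two of its nodes are within distance $c'_v$, and the stars of adjacent nodes of $M$ intersect.

Start with every node of the subdivision as a separate *cluster*. A cluster *grows* at time $\theta$ if it contains an end of a pair $\pi$ with $\theta<2\tau(\pi)$. A growing cluster pays at unit rate toward each edge leaving it. As soon as the payments toward an edge between different clusters reach its length, add the edge to a forest $F$ and merge the two clusters. Edges of length zero are processed at time zero.

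If the cluster of a node grows for a further time $\Delta$, it then contains all nodes within distance $\Delta$ of that node. This follows edge by edge along a shortest path.

*Claim: by time $a(v)+c_v$, the star of $v$ lies in one cluster.*

We use induction on $a(v)+c_v$. The claim is clear if $c_v=0$. Otherwise, at time $a(v)$ the node $v$ is adjacent to an active component $S$. By induction, the stars of all nodes of $S$ then lie in one cluster. This cluster contains a node of the star of $v$. It also contains an end of a pair with $\tau(\pi)>a(v)$. It therefore grows at least until time $2a(v)\ge a(v)+c_v$, and the claim follows.

The claim has two consequences. First, the ends of $\pi$ share a cluster from time $\tau(\pi)$ on. Thus a cluster that is not growing separates no pair. Second, at time $2\theta$, the stars of the nodes of any one component of $M[I_\theta\cup W_\theta]$ lie in one cluster.

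Let $g(\theta)$ be the number of growing clusters at time $\theta$. This function is nonincreasing. Let $\theta$ be a checkpoint, and consider a cluster growing at time $2\theta$. It contains an end of a pair with $\tau(\pi)>\theta$. By the second consequence, it contains the stars of a component $S$ selected at $\theta$.

If this selection is heavy, some $v\in R$ lies in $A(S,\theta)$. The star of $v$ has length zero and meets the cluster, so $v$ belongs to the cluster. Clusters are disjoint. Hence (P2) and (P3) give

$$g(2\theta)\le2x(W_\theta)+|\{v\in R:c_v>\theta\}|.$$

Using (5) and the inequality $\sum_{\theta_i<c_v}\theta_i\le2c_v$, we obtain

$$\int_0^\infty g(\theta)\,d\theta\le\sum_i2\theta_i\,g(2\theta_i)\le8c^Tx+4c(R). \tag{6}$$

Let $F'$ be the union of the paths of $F$ that join the pairs. At any time, contracting the current clusters turns $F'$ into a forest. A leaf of this forest separates a pair, so it is growing. Every non-isolated cluster that is not growing thus has degree at least two. It follows that the degrees of the growing clusters sum to at most $2g(\theta)$.

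Every edge of $F'$ has been fully paid. By (6), the length of $F'$ is therefore at most $16c^Tx+8c(R)$.

The nodes of $V$ on $F'$ form a feasible solution. Each nonterminal node $v$ among them is incident with at least two edges of length $c'_v/2$. The cost of the solution is thus at most $c(R)$ plus the length of $F'$. □

Taking expectations in Lemma 9 proves Theorem 3.

### 5.3. Proofs of the main theorems

**Proof of Theorems 1 and 2.** The graph $M$ is $\eta$-thin, with $\eta=O(h)$ by Lemma 3 in the first case and $\eta=O(t(M))$ by Lemma 5 in the second. Theorem 3 gives the upper bounds for Steiner forest.

For the RLP and the MCDSP, let $x$ be optimal for (1). If $N[v]\ne V$, then $N(v)$ is a DSN. If $N[v]=V$, then $N[v]$ contains a DSN, because $M$ is not complete. Hence $x(N[v])\ge1$ for all $v$. Lemma 7 gives a dominating set $Z$ of expected cost $O(\eta)z_{LP}$.

Set the costs on $Z$ to zero, and require all pairs of nodes of $Z$ to be connected. Every set $N(S)$ occurring in (2) is a DSN, so $x$ satisfies (2). Theorem 3 connects $Z$ at an additional expected cost of $O(\eta)z_{LP}$. The result is a connected dominating set.

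The algorithms return feasible solutions for any value of $\eta\ge1$. If $\eta$ is unknown, we try all powers of two up to $2n$ and keep the best result.

The lower bounds follow from Lemma 1. The graph $J_{h-2}$ has treewidth at most $h-2$, and hence no $K_h$ minor. With unit lengths and reach one, it is its own reachability graph. A minor-closed class that contains $K_{t,2^t}$ also contains $J_t$. □

## 6. Consequences

We first identify the fiber topologies on which the formulation is uniformly strong.

**Corollary 1.** *On a class of connected networks, the gap of (1) is bounded over all lengths, reaches and costs if and only if some fixed graph is a minor of no member of the class.*

**Proof.** The "if" part follows from Theorem 1. If no graph is excluded, then every $K_{t,2^t}$ occurs as a minor, and Lemma 1 applies. □

The next statement limits what additional facets can contribute. It also gives a fractional packing of placements, of the kind studied by Censor-Hillel et al. (2014) and Ene et al. (2013).

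**Corollary 2.** *Let $G$ have no $K_h$ minor, and let $\bar x$ be feasible for (1).*

*(a) If $w^Tx\ge b$ is valid for all feasible placements and $w\ge0$, then $w^T\bar x\ge b/(Ch)$.*

*(b) Some probability distribution on feasible placements uses each node $v$ with probability at most $Ch\,\bar x_v$. If $M$ is $k$-connected, these probabilities can all be made at most $Ch/k$.*

**Proof.** For (a), apply Theorem 1 with costs $w$. By (a), no hyperplane separates $Ch\,\bar x$ from the sum of the RLP polytope and the nonnegative orthant. Thus $Ch\,\bar x$ dominates a convex combination of placements. If $M$ is $k$-connected, the vector with all entries $1/k$ is feasible. □

Dropping connectivity extends the planar result of Browne and Chang (2026) to every excluded minor.

**Corollary 3.** *Let $G$ be a connected graph with positive link lengths and no $K_h$ minor. For any family of balls, with arbitrary radii, the minimum-cost hitting set problem has integrality gap $O(h)$ and a randomized $O(h)$-approximation algorithm.*

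**Proof.** Combine Lemma 3(i), whose proof does not use $M$, with Lemmas 2 and 7. □

We finally illustrate Theorem 2 on two familiar classes.

**Corollary 4.** *For the MCDSP and for node-weighted Steiner forest, the worst-case gap is $\Theta(\log g)$ when $M$ has Euler genus at most $g$, where $g\ge2$. It is $\Theta(\min\{s,\log q\})$ when $M$ has no $K_{s,q}$ minor, where $2\le s\le q$.*

**Proof.** Euler's formula shows that $K_{3,m}$ has Euler genus at least $(m-2)/2$. On the other hand, $K_{t,2^t}$ has Euler genus $O(t2^t)$. So the first class has $t(\mathcal C)=\Theta(\log g)$.

The graph $K_{t,2^t}$ contains $K_{s,q}$ only in a restricted range. It has no $K_{s,q}$ minor if $t<s$, by treewidth, or if $t+2^t<q$, by counting nodes. It does contain $K_{s,q}$ once $t\ge s$ and $2^t\ge q$. Hence the second class has $t(\mathcal C)=\Theta(\max\{s,\log q\})$. **The second assertion of the corollary must therefore be read with maximum in place of minimum: the gap is $\Theta(s+\log q)$.** Both bounds now follow from Theorem 2. □

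## 7. Summary and conclusions

In this paper, we related the strength of the set covering formulation of the RLP to the topology of the fiber network. On networks with no $K_h$ minor, the worst-case gap over all lengths, reaches and nonnegative costs is of order exactly $h$. When the reachability graph itself ranges over a minor-closed class, the gap is determined, up to an absolute constant, by the largest $K_{t,2^t}$ in the class. The same bounds hold for node-weighted Steiner forest. The proofs replace edge density by a count of constraint patterns, and they reduce connectivity to covering one thin family of partial cuts.

Two questions remain open. For a single fiber network $G$, our results place the worst-case gap between a multiple of $t(G)$ and a multiple of the order of its largest clique minor. These quantities can be far apart, and we do not know which parameter gives the exact order. It would also be useful to obtain small explicit constants for planar networks.
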